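\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{center}
{\Large \textbf{The limiting spectral distribution in terms of spectral density and L\'evy measure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, stationary random fields, infinite variance, long memory, spectral density, L\'evy measure.

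Mathematics Subject Classification (2020): 60B20, 60G60, 60E07, 60F15.

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

We study symmetric matrices whose lower triangle is filled from a stationary random field, which may depend on the order of the matrix and need not have any moment. We assume that the symmetrized finite blocks of the field are attracted to infinitely divisible laws, and that the field can be approximated in truncated mean square, at no particular rate, by fields with finite range of dependence. Then the empirical spectral distribution converges in probability, and almost surely if the approximation is also almost sure. The limit is given by a uniquely solvable equation whose data are a spectral density and a L\'evy measure on square summable arrays. This contains the theorem of C.~Peligrad and M.~Peligrad on square integrable functions of i.i.d.\ variables and removes its symmetry assumption. It also covers linear fields whose innovations are attracted to an $\alpha$-stable law and whose coefficients are summable to a power less than $\alpha$. For these fields, when $\alpha<2$, we find the tail of the limit and show that the modulus of the transfer function no longer determines the limit. An example shows that the approximation hypothesis cannot be omitted.

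\section{Introduction}

The subject of this paper is the eigenvalue distribution of a large symmetric matrix whose entries are dependent along both rows and columns. Khorunzhy and Pastur \cite{KP} described its limit for Gaussian fields with summable covariances, and Anderson and Zeitouni \cite{AZ} for fields with finite range of dependence. Chakrabarty \textit{et al.} \cite{CHS} proved that the limit exists for Gaussian fields with no singular continuous spectrum. Banna \textit{et al.} \cite{BMP} reduced square integrable functions of independent identically distributed (i.i.d.) variables to the Gaussian case. For such fields, under a symmetry condition on the covariances, C.~Peligrad and M.~Peligrad \cite{PP} characterized the limit by an equation involving only the spectral density. Later work gives finer information under stronger hypotheses. There are local laws for entries with all moments and decaying correlations \cite{AEK,EKS}, and a comparison of whole spectra for bounded entries with exponentially decaying dependence \cite{BDM}.

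For infinite variance the theory mainly concerns independent entries. Ben Arous and Guionnet \cite{BG} and Bordenave \textit{et al.} \cite{BCC} treated entries attracted to a stable law. Jung \cite{J} treated triangular arrays attracted to an arbitrary infinitely divisible law. The results of Male \cite{M} on polynomials in heavy Wigner and deterministic matrices give access to finite linear filters, and Polaczyk \cite{Po} considered block dependent entries attracted to the normal law. For $m$-dependent regularly varying fields, Basrak \textit{et al.} \cite{BCHJ} described the extreme eigenvalues.

We prove one theorem that covers both the fields of \cite{PP} and the real arrays of \cite{J}, and allows infinite variance and long memory together. Small entries contribute to the limit through a spectral density. Large entries come in clusters, possibly infinite, and contribute through a L\'evy measure on $\ell_2(\Z^2)$. The unknown in the limiting equation is a stationary random operator on $\ell_2(\Z)$. When the L\'evy measure vanishes, this operator is a nonrandom Fourier multiplier, and for symmetric covariances we recover the equation of \cite{PP}.

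The main difficulty is to solve this equation without moments, and to show that it is the limit of its finite dimensional versions. We use monotonicity on the imaginary axis, as in Bordenave \textit{et al.} \cite{BLS}. Even and odd iterates are compared by a symmetric identity, an idea taken from Salez \cite{Sa}. We give an operator version of that argument, with a bound that does not depend on the dimension. The blocking procedure follows \cite{BMP}, and the discs of Lemma \ref{disc} are a matrix form of Weyl's nested discs.

Section 2 states the results, Section 3 proves them, and Section 4 treats linear and nonlinear examples.

\section{Results}

For a real symmetric matrix $A$ of order $n$, let $F^A$ be the empirical distribution function of its eigenvalues. Let $S_A(z)=n^{-1}\Tr(A-z)^{-1}$ for $z$ in the upper half plane $\mathbb{C}^+$. Weak convergence is written $\Rightarrow$. For matrices and operators, $s_j(A)$ are the singular values, and $\|A\|$, $\|A\|_1$, $\|A\|_2$ are the operator, trace and Hilbert--Schmidt norms. We put $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2\ii)$.

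An array $c\in\ell_2(\Z^2)$ is also viewed as an operator on $\ell_2(\Z)$. The shift of $\ell_2(\Z)$ is $U$, so $U^icU^{-j}$ is $c$ translated by $(i,j)$. The \textit{section} of an array to a finite set $\Lambda\subset\Z$ is its restriction to $\Lambda\times\Lambda$, and $c_L$ is the section to $\{1,\dots,L\}$. For a real array $c$ and an integrable function $\sigma$ we write
\[
\kappa(c)=\sum_{k,\ell}1\wedge c_{k,\ell}^2,\qquad T(\sigma)_{k,\ell}=\int_0^1\mathrm{e}^{2\pi\ii(k-\ell)x}\sigma(x)\dd x .
\]
A field is $m$\textit{-dependent} if its restrictions to any two sets at sup-distance greater than $m$ are independent.

For each $n$ let $X^n=(X^n_{k,\ell})_{(k,\ell)\in\Z^2}$ be a real strictly stationary field. Let $\mathbb{X}_n$ be the symmetric matrix of order $n$ with
\[
(\mathbb{X}_n)_{k,\ell}=X^n_{k,\ell},\qquad 1\le\ell\le k\le n .
\]
The normalization is included in $X^n$. In \cite{PP}, $X^n=X/\sqrt n$ for a fixed field $X$.

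Our first hypothesis is that, for every finitely supported real array $\theta$,
\begin{equation}
\big|\E\exp(\ii\langle\theta,X^n\rangle)\big|^n\rightarrow\mathrm{e}^{-\Psi(\theta)}, \label{A}
\end{equation}
where $\Psi$ is finite, and continuous on the arrays supported by any fixed finite set. This says that sums of $n$ independent symmetrized copies of any finite block of $X^n$ converge in law.

Our second hypothesis is that there are $m$-dependent fields $X^{n,m}$, jointly stationary with $X^n$, such that
\begin{equation}
\lim_{m\to\infty}\limsup_{n\to\infty}\E\Delta_{n,m}=0,\quad\text{where }\
\Delta_{n,m}=\frac1n\sum_{k,\ell=1}^n1\wedge(X^n_{k,\ell}-X^{n,m}_{k,\ell})^2 . \label{B}
\end{equation}
For almost sure statements we also require, on a common probability space, that
\begin{equation}
\lim_{m\to\infty}\limsup_{n\to\infty}\Delta_{n,m}=0\quad\text{a.s.} \label{Bas}
\end{equation}

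Call a pair $(b,Q)$ \textit{admissible} if $b$ is a nonnegative integrable function on the torus $[0,1]^2$ with $b(-x,-y)=b(x,y)$, and $Q$ is a measure on the nonzero real arrays in $\ell_2(\Z^2)$ with $\int\kappa\,\dd Q<\infty$. Put $\gamma_{k,\ell}=\iint\mathrm{e}^{2\pi\ii(kx+\ell y)}b(x,y)\dd x\dd y$.

\begin{proposition}\label{LK}
Under \eqref{A} and \eqref{B} there is an admissible pair such that
\begin{equation}
\Psi(\theta)=\frac12\sum_{p,q\in\Z^2}\theta_p\theta_q\gamma_{p-q}
+\sum_{i,j\in\Z}\int\big(1-\cos\langle\theta,U^icU^{-j}\rangle\big)Q(\dd c). \label{Psi}
\end{equation}
Conversely, every admissible pair arises from fields satisfying \eqref{A} and \eqref{B}.
\end{proposition}

We now describe the equation attached to $(b,Q)$. A parameter $s\in[0,1]$ records the position of a row in the matrix. For $t<s$ put $c^{s,t}=c$ and $b^{s,t}(x,y)=b(x,y)$. For $t>s$ put $c^{s,t}=c^T$ and $b^{s,t}(x,y)=b(y,x)$.

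Let $\mathcal G$ be the class of families $(G_s)_{s\in[0,1]}$, with law measurable in $s$, of random functions from $\mathbb{C}^+$ to the operators on $\ell_2(\Z)$, whose entries are analytic in $z$ and which satisfy
\[
\im G_s(z)\ge0,\qquad\|G_s(z)\|\le(\im z)^{-1},\qquad UG_sU^{-1}\overset{d}{=}G_s .
\]
By stationarity, $\E G_t(z)=T(g(t,\cdot,z))$ with $|g|\le(\im z)^{-1}$. Let $(i_p,t_p,c_p)_p$ be a Poisson process on $\Z\times[0,1]\times\ell_2(\Z^2)$ whose intensity is the product of counting measure, Lebesgue measure and $Q$. Given this process, let the $G^{(p)}$ be independent, with $G^{(p)}$ distributed as $G_{t_p}$. Define
\begin{equation}
\Sigma_s[G]=T(\sigma_s)+\sum_pa_pG^{(p)}a_p^T, \label{Sigma}
\end{equation}
where
\[
a_p=U^{i_p}c_p^{s,t_p},\qquad\sigma_s(x)=\int_0^1\!\!\int_0^1b^{s,t}(x,y)g(t,y,z)\dd y\dd t .
\]
Since $\int\kappa\,\dd Q<\infty$, we have $\sum_p\sum_\ell(a_p)_{k,\ell}^2<\infty$ a.s.\ for each $k$. So the series in \eqref{Sigma} converges absolutely in each entry. The array $\Sigma_s[G]$ need not be a bounded operator. By $(z+\Sigma_s[G])^{-1}$ we mean the entrywise limit, as $r\to\infty$, of the inverses of the sections of $z+\Sigma_s[G]$ to $[-r,r]$. The almost sure existence of this limit for all $z$ is part of the equation below.

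\begin{theorem}\label{main}
(i) For every admissible pair $(b,Q)$, the equation
\begin{equation}
\big(G_s(z)\big)_{z\in\mathbb{C}^+}\overset{d}{=}\big(-(z+\Sigma_s[G](z))^{-1}\big)_{z\in\mathbb{C}^+}\quad\text{for almost all }s \label{eq}
\end{equation}
has a solution in $\mathcal G$, unique in law for almost all $s$. The function
\begin{equation}
S(z)=\int_0^1\E\,G_s(z)_{0,0}\,\dd s \label{S}
\end{equation}
is the Stieltjes transform of a symmetric probability distribution $F=F_{b,Q}$.

(ii) Assume \eqref{A} and \eqref{B}, and let $(b,Q)$ be any admissible pair satisfying \eqref{Psi}. Then $F^{\mathbb{X}_n}\Rightarrow F_{b,Q}$ in probability. If \eqref{Bas} also holds, the convergence is almost sure.
\end{theorem}

For i.i.d.\ entries, $G_s$ is diagonal and \eqref{eq} becomes a scalar distributional equation, as in \cite{BCC,J}. For $Q=0$ the randomness disappears.

\begin{corollary}\label{gauss}
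If $Q=0$, then $S(z)=\iint g(s,x,z)\dd x\dd s$, where for almost all $(s,x)$ and all $z\in\mathbb{C}^+$
\begin{equation}
\frac{-1}{g(s,x,z)}=z+\int_0^s\!\!\int_0^1b(x,y)g(t,y,z)\dd y\dd t+\int_s^1\!\!\int_0^1b(y,x)g(t,y,z)\dd y\dd t . \label{qve}
\end{equation}
Up to a null set of $(s,x)$, this equation has exactly one solution that is analytic in $z$ with $\im g>0$ and $|g|\le(\im z)^{-1}$. If $b(x,y)=b(y,x)$, then $g$ does not depend on $s$.
\end{corollary}

Let us compare with Theorem 1 of \cite{PP}. There $X^n=X/\sqrt n$, where $X$ is a centered, square integrable, stationary function of an i.i.d.\ field $\xi$. By the central limit theorem, \eqref{A} holds with $Q=0$ and with $b$ the scaled spectral density. Let $X^{n,m}_p$ be the conditional expectation of $X^n_p$ given the $\xi_q$ within distance $m/2$ of $p$. Then \eqref{B} follows from martingale convergence, and \eqref{Bas} from the ergodic theorem. So $F^{\mathbb{X}_n}$ converges a.s.\ to the law given by \eqref{qve}. Under the further assumption $\gamma_{k,\ell}=\gamma_{\ell,k}$, this is the theorem of \cite{PP}. Our proof does not use that theorem.

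The second symmetrization considered in \cite{PP} extends in the same way.

\begin{theorem}\label{second}
Under the assumptions of Theorem \ref{main}(ii), its conclusions hold for $\mathbb{X}'_n=(X^n_{k,\ell}+X^n_{\ell,k})_{1\le k,\ell\le n}$ with limit $F_{b',Q'}$. Here $b'(x,y)=b(x,y)+b(y,x)$, and $Q'$ is the sum of $Q$ and its image under transposition.
\end{theorem}

In the stable case the tail of $F$ is explicit. It involves the singular values of the clusters, which also govern the extreme eigenvalues in \cite{BCHJ}.

\begin{theorem}\label{tail}
Let $(0,Q)$ be admissible with $Q\ne0$. Assume that, for some $0<\alpha<2$, $Q(\lambda A)=\lambda^{-\alpha}Q(A)$ for all Borel sets $A$ and all $\lambda>0$. Then
\[
\lim_{x\to\infty}2x^\alpha\big(1-F_{0,Q}(x)\big)=C_Q:=\int\#\{j:s_j(c)>1\}\,Q(\dd c)\in(0,\infty).
\]
\end{theorem}

\section{Proofs}

Throughout this section $\eta\ge1$. Most estimates are made at $z=\ii\eta$ and then extended by analyticity.

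\subsection{Preliminary considerations}

1. \textbf{Perturbation inequalities}

\medskip

Let $\rho(A)=\sum_j1\wedge s_j(A)$. We have $s_{j+r}(A)\le s_j(A-A')$ when $\rank A'=r$. With the singular value decomposition, this gives $\rho(A)=\min_{A'}(\rank A'+\|A-A'\|_1)$. Hence $\rho$ is subadditive. For positive semidefinite matrices $A,B$,
\begin{equation}
\|(\eta+A)^{-1}-(\eta+B)^{-1}\|_1\le\rho(A-B), \label{P1}
\end{equation}
because the $j$th singular value of the difference is at most $1$ and, by the resolvent identity, at most $s_j(A-B)$.

Let $a$ be real and Hilbert--Schmidt, and let $a^{\le\lambda}$ be $a$ with the entries of modulus above $\lambda$ set to zero. If $D$ is real symmetric and $\|D\|\le1$, the formula for $\rho$ gives
\begin{equation}
\rho(aDa^T)\le2\#\{(k,\ell):|a_{k,\ell}|>\lambda\}+\Tr\big(|D|(a^{\le\lambda})^Ta^{\le\lambda}\big). \label{P2}
\end{equation}
In particular $\rho(aDa^T)\le2\kappa(a)$.

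For real symmetric matrices $A,B$ of order $n$,
\begin{equation}
|S_A(\ii\eta)-S_B(\ii\eta)|\le\min\Big\{\frac2n\rank(A-B),\ 3\Big(\frac{\kappa(A-B)}n\Big)^{1/2}\Big\}. \label{P3}
\end{equation}
Indeed, the resolvent identity bounds the left side by $2\rank(A-B)/n$ and also by $n^{-1/2}\|A-B\|_2$. Apply the first bound to the entries of $A-B$ of modulus above $1$, and the second to the other entries.

Finally, let $\sum\zeta_j$ be an a.s.\ convergent series of independent variables, and put $\mu=\sum\E(\zeta_j\mathbf 1_{|\zeta_j|\le1})$. Separating the event that some $|\zeta_j|$ exceeds $1$, we get
\begin{equation}
\E\Big[1\wedge\Big(\sum\zeta_j-\mu\Big)^2\Big]\le\sum\E[1\wedge\zeta_j^2]. \label{P4}
\end{equation}

\medskip

2. \textbf{Facts about infinitely divisible limits}

\medskip

We use the following classical criterion (\cite{Ka}, Chapter 15). Let $Z_n$ be random vectors. Suppose that the sum of $n$ independent copies of $Z_n$, multiplied by independent symmetric signs, converges in law. Then the limit is infinitely divisible, with a Gaussian component $W$ and a symmetric L\'evy measure $\nu$, and
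\begin{equation}
n\E\varphi(Z_n)\rightarrow\E\varphi_0(W)+\int\varphi\,\dd\nu \label{conv}
\end{equation}
whenever $\varphi$ is even, bounded and continuous, and $\varphi(x)=\varphi_0(x)+o(|x|^2)$ at $0$ for a quadratic form $\varphi_0$.

We also use Maruyama's construction (see \cite{Ro}, Section 2). For an infinitely divisible process with a countable index set, there is a unique measure on the nonzero paths whose finite dimensional projections, away from the origin, are the L\'evy measures of the marginals. By uniqueness, it is shift invariant if the process is stationary.

Assume \eqref{A} and let $\chi(x)=(-1)\vee x\wedge1$. Subtracting the same constant from $X^n$ and $X^{n,m}$ preserves our hypotheses and changes $\mathbb{X}_n$ by a matrix of rank at most one. So in the rest of this section we assume $\E\chi(X^n_{0,0})=0$. If $\tilde X^n$ is an independent copy of $X^n$, the criterion applies to $X^n_{0,0}-\tilde X^n_{0,0}$. Therefore
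\begin{equation}
\E[1\wedge(X^n_{0,0})^2]=\tfrac12\E\big(\chi(X^n_{0,0})-\chi(\tilde X^n_{0,0})\big)^2=O(1/n). \label{small}
\end{equation}
By Taylor's formula and the centering, $\E\sin\langle\theta,X^n\rangle$ and $\E(1-\cos\langle\theta,X^n\rangle)$ are both $O(1/n)$. Thus \eqref{A} becomes $n\E(1-\cos\langle\theta,X^n\rangle)\to\Psi(\theta)$, and \eqref{conv} applies to every finite block of $X^n$. Put $\varepsilon_m=\limsup_n\E\Delta_{n,m}$. We only consider $m$ for which $\varepsilon_m$ is finite.

\medskip

\textbf{Proof of Proposition \ref{LK}.} Let $W$ and $\nu$ be the Gaussian component and the L\'evy measure of the stationary field with characteristic functional $\mathrm{e}^{-\Psi}$. We show that $W$ has a spectral density and that $\nu$ is carried by $\ell_2(\Z^2)$.

Fix $m$ and put $Y^n_p=\chi(X^{n,m}_p)-\E\chi(X^{n,m}_p)$. This field is centered, $m$-dependent and bounded by $2$, and
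\[
\limsup_nn\E\big(\chi(X^n_{0,0})-Y^n_{0,0}\big)^2\le4\varepsilon_m .
\]
In particular $n\E(Y^n_{0,0})^2$ is bounded. So, along a subsequence, the signed sums of $n$ copies of $(X^n,Y^n)$ converge in finite dimensional distributions. The limit is stationary, with a Gaussian component $(W,W')$ and a L\'evy measure $\bar\nu$ on pairs of arrays $(c,c')$. Taking $\varphi=(\chi(c_{0,0})-\chi(c'_{0,0}))^2$ in \eqref{conv} gives
\begin{equation}
\E(W_{0,0}-W'_{0,0})^2+\int\big(\chi(c_{0,0})-\chi(c'_{0,0})\big)^2\dd\bar\nu\le4\varepsilon_m . \label{close}
\end{equation}
If $p,q$ are at distance greater than $m$, then $n\E(Y^n_pY^n_q)^2\to0$ and $\E Y^n_pY^n_q=0$. By \eqref{conv}, the first relation gives $c'_pc'_q=0$ $\bar\nu$-a.e., and the second then gives $\E W'_pW'_q=0$.

Hence $W'_{0,0}$ lies in the absolutely continuous subspace of the shifts. By \eqref{close}, the singular part of the spectral measure of $W$ has mass at most $4\varepsilon_m$. Letting $m\to\infty$ yields the density $b$.

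Also, $c'$ has finite support $\bar\nu$-a.e. Let $A$ be the set of pairs for which the lexicographically first point of this support is the origin. The translates of $A$ partition $\{c'\ne0\}$ up to a null set. By invariance,
\[
\int_A\kappa(c)\,\dd\bar\nu=\int_{\{c'\ne0\}}(1\wedge c_{0,0}^2)\,\dd\bar\nu<\infty .
\]
So $c\in\ell_2$ a.e.\ on $\{c'\ne0\}$, and \eqref{close} gives $\int_{\{c\notin\ell_2\}}\chi(c_{0,0})^2\dd\nu\le4\varepsilon_m$. Letting $m\to\infty$ and using invariance, we see that $\nu$ is carried by $\ell_2$. Let $Q$ be the restriction of $\nu$ to the arrays whose lexicographically first entry of maximal modulus is at the origin. (Such anchoring is standard for regularly varying fields; see \cite{BCHJ}.) Then $\nu$ is the sum of the translates of $Q$, and $\int\kappa\,\dd Q=\int(1\wedge c_{0,0}^2)\dd\nu<\infty$. This proves \eqref{Psi}.

For the converse, take $X^n=W/\sqrt n+\sum\pm U^icU^{-j}$. Here $W$ is the Gaussian moving average whose coefficients are the Fourier coefficients of $\sqrt b$. The points $(i,j,c)$ form an independent Poisson process with intensity $n^{-1}$ times the product of counting measure and $Q$, and the signs are independent and symmetric. The characteristic functional of $X^n$ is $\mathrm{e}^{-\Psi/n}$. Restricting the coefficients and the arrays $c$ to $[-m/2,m/2]^2$ gives $m$-dependent fields, and \eqref{B} follows from \eqref{P4} and dominated convergence. \hfill$\square$

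\medskip

3. \textbf{The equation on the imaginary axis and its finite versions}

\medskip

Fix an admissible pair. At $z=\ii\eta$, the substitution $G=\ii H$ turns \eqref{eq} into the fixed point equation, in law, for the map
\[
\Phi_\infty(H)_s=(\eta+\Sigma_s[H])^{-1}.
\]
We also need a version for $L\times L$ matrices. From now on, $W$ is the $L\times L$ section of a centered Gaussian field with covariance $\gamma$. Let $\nu_L$ be the sum over $(i,j)\in\Z^2$ of the images of $Q$ under $c\mapsto(U^icU^{-j})_L$, restricted to nonzero matrices. For a family $(H_t)$ of random $L\times L$ matrices with $\re H_t\ge0$ and $\|H_t\|\le1$, put $\Phi_L(H)_s=(\eta+\Sigma^L_s[H])^{-1}$, where
\[
\Sigma^L_s[H]=\frac1L\int_0^1\E\big(W^{s,t}(\E H_t)W^{t,s}\big)\dd t+\sum_pc_p^{s,t_p}H^{(p)}c_p^{t_p,s}.
\]
Here $(t_p,c_p)$ is a Poisson process of intensity $L^{-1}\dd t\,\nu_L(\dd c)$, marked by independent copies $H^{(p)}$ of $H_{t_p}$. Write $\tau(H)=L^{-1}\int_0^1\E\Tr H_t\,\dd t$ if $L<\infty$, and $\tau(H)=\int_0^1\E(H_t)_{0,0}\dd t$ if $L=\infty$.

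Call a family \textit{positive} if $H_t$ is real symmetric with $0\le H_t\le I$, and stationary when $L=\infty$. For a positive semidefinite array $\Sigma$, the inverse of the section of $\eta+\Sigma$ to $\Lambda$, extended by zeros, has quadratic form
\begin{equation}
u\mapsto\sup_{v\in\ell_2(\Lambda)}\big(2\re\langle u,v\rangle-\langle v,(\eta+\Sigma)v\rangle\big). \label{var}
\end{equation}
This form increases with $\Lambda$ and decreases with $\Sigma$. Its limit as $\Lambda\uparrow\Z$ does not depend on the exhaustion. So for $1\le L\le\infty$ the map $\Phi_L$ is defined on positive families, preserves this class and reverses order.

When $\Phi_L$ is applied to several coupled families, we use the same Poisson points for all of them and mark each point by a copy of the whole tuple. The iterates $H^{L,0}=0$, $H^{L,d+1}=\Phi_L(H^{L,d})$ then have a joint law, under which
\begin{equation}
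0=H^{L,0}\le H^{L,2}\le H^{L,4}\le\dots\le H^{L,3}\le H^{L,1}=I/\eta . \label{order}
\end{equation}

For positive families and $L<\infty$, let $\dist(H,H')$ be the infimum of $L^{-1}\int_0^1\E\|H_t-H'_t\|_1\dd t$ over couplings measurable in $t$. With $\phi(x)=x/(1+x)$, and with $K_s$, $H_t$, $W$ independent, define
\begin{multline*}
\mathcal E_L(K,H)=\frac1{L^2}\int_0^1\!\!\int_0^1\E\Big[\Tr(K_sW^{s,t}H_tW^{t,s})\\
+\int\Tr\phi\big(K_s^{1/2}c^{s,t}H_tc^{t,s}K_s^{1/2}\big)\nu_L(\dd c)\Big]\dd s\dd t .
\end{multline*}
Since $c^{t,s}=(c^{s,t})^T$ and $\Tr\phi(AA^T)=\Tr\phi(A^TA)$, we have $\mathcal E_L(K,H)=\mathcal E_L(H,K)$.

\begin{lemma}\label{modulus}
There is a continuous, nondecreasing, concave function $\omega$ with $\omega(0)=0$, depending only on $(b,Q)$, such that for all $L<\infty$ and all positive families $K,H,H'$,
\[
\max\big\{\dist(\Phi_LH,\Phi_LH'),\ |\mathcal E_L(K,H)-\mathcal E_L(K,H')|\big\}\le\omega(\dist(H,H')).
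\]
\end{lemma}

\textbf{Proof.} Let $D$ be real symmetric with $\|D\|\le1$. A direct computation gives
\[
\frac1L\Big(\E W^TW+\int(c^{\le\lambda})^Tc^{\le\lambda}\nu_L(\dd c)\Big)=T(\beta_\lambda)_L,
\]
where
\[
\beta_\lambda(y)=\int_0^1b(x,y)\dd x+\int\sum_k\Big|\sum_\ell c^{\le\lambda}_{k,\ell}\mathrm{e}^{2\pi\ii\ell y}\Big|^2Q(\dd c)
\]
is integrable and does not depend on $L$. For $M>0$ we have $\beta_\lambda\le M+(\beta_\lambda-M)_+$, so \eqref{P2} yields
\begin{multline}
\frac1{L^2}\Big(\E\|WDW^T\|_1+\int\rho(cDc^T)\nu_L(\dd c)\Big)\\
\le2\int\#\{(k,\ell):|c_{k,\ell}|>\lambda\}\,\dd Q+\int_0^1(\beta_\lambda-M)_+\dd y+M\frac{\|D\|_1}L . \label{mod}
\end{multline}
Given $\epsilon>0$, choose $\lambda$ and then $M=M_\epsilon$ so that the first two terms add up to at most $\epsilon$, both here and in the analogous bound for $W^T$ and $c^T$. Put $\omega(\delta)=\inf_\epsilon(\epsilon+M_\epsilon\delta)$. This function has the stated regularity, and the left side of \eqref{mod} is at most $\omega(\|D\|_1/L)$.

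Now couple $H$ and $H'$ and take $D=H_t-H'_t$. By \eqref{P1}, the subadditivity of $\rho$ and Campbell's formula,
\[
\dist(\Phi_LH,\Phi_LH')\le\int_0^1\E\,\omega(\|H_t-H'_t\|_1/L)\,\dd t .
\]
The same bound holds for the difference of the values of $\mathcal E_L$. Indeed, $|\Tr\phi(A)-\Tr\phi(B)|\le\rho(A-B)$ by \eqref{P1}, and multiplication by the contraction $K_s^{1/2}$ does not increase singular values. Jensen's inequality completes the proof. \hfill$\square$

\begin{lemma}\label{volume}
For every $d$, $\dist\big(H^{L,d},(H^{\infty,d})_L\big)\to0$ as $L\to\infty$. In particular $\tau(H^{L,d})\to\tau(H^{\infty,d})$.
\end{lemma}

\textbf{Proof.} By induction and Lemma \ref{modulus}, it suffices to show that, for every positive family $H$ on $\ell_2(\Z)$,
\[
\dist\big(\Phi_L(H_L),(\Phi_\infty H)_L\big)\to0 .
\]
By \eqref{var}, the matrix $(\Phi_\infty(H)_s)_L-(\eta+\Sigma_s[H]_L)^{-1}$ is positive semidefinite. For $r<k\le L-r$, its $k$th diagonal entry is at most the error made at $(k,k)$ by using the section to $[k-r,k+r]$. The mean of this error does not depend on $k$, and it tends to $0$ as $r\to\infty$. So the expected normalized trace of the matrix tends to $0$. By \eqref{P1} and bounded convergence in $s$, it remains to find a coupling for which
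\[
L^{-1}\E\rho\big(\Sigma_s[H]_L-\Sigma^L_s[H_L]\big)\to0 .
\]

Consider first the nonrandom terms. Write $\E H_t=T(w_t)$, where $w_t$ is even and $0\le w_t\le1$. The nonrandom term of $\Sigma^L_s[H_L]$ is the section of that of $\Sigma_s[H]$, with $w_t$ replaced by its $L$th Fej\'er mean. Fej\'er means converge boundedly almost everywhere, and $\|T(\sigma)_L\|_1\le L\int|\sigma|$. So these terms differ by $o(L)$ in trace norm.

For the Poisson terms, take points $(i,j,t,c)$ whose intensity is $L^{-1}$ times the product of counting measure on $\Z^2$, $\dd t$ and $Q$. Mark each point by a copy $H'$ of $H_t$. Let $P$ be the projection on the coordinates $1,\dots,L$, and put
\[
a=U^ic^{s,t}U^{-j},\qquad a'=PaP,\qquad a''=\mathbf 1_{\{1\le j\le L\}}Pa .
\]
The sum of the $a'H'a'^T$ is the Poisson term of $\Sigma^L_s[H_L]$. Since $U^{-j}H'U^j$ has the law of $H'$, the sum of the $a''H'a''^T$ has the law of the Poisson term of $\Sigma_s[H]_L$. Their contribution is therefore at most
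\begin{equation}
\int_0^1\!\!\int\E\Big[\frac1{L^2}\sum_{i,j}\rho\big(a'H'a'^T-a''H'a''^T\big)\Big]Q(\dd c)\dd t . \label{bdry}
\end{equation}
Each entry of $c$ appears in $a'$ for exactly $L^2$ pairs $(i,j)$, and likewise in $a''$. By \eqref{P2}, the expression in brackets is thus at most $4\kappa(c)$. It is also at most
\[
\frac1{L^2}\sum_{i,j}\|a'-a''\|_2\big(\|a'\|_2+\|a''\|_2\big)
\le2\|c\|_2\Big(2\sum_{k,\ell}(c^{s,t}_{k,\ell})^2\Big(1\wedge\frac{|\ell|}L\Big)\Big)^{1/2},
\]
which tends to $0$. By dominated convergence, \eqref{bdry} tends to $0$. \hfill$\square$

\begin{lemma}\label{gap}
For $1\le L\le\infty$ and $d\ge1$, $\ \tau(H^{L,2d+1})-\tau(H^{L,2d})\le\omega(1/d)$.
\end{lemma}

\textbf{Proof.} By Lemma \ref{volume} we may assume $L<\infty$. Let $H$ be positive and $K=\Phi_L(H)$, so that $I-\eta K_s=K_s\Sigma^L_s[H]$. Adding a Poisson point that contributes $A$ to $\Sigma^L_s[H]$ changes $K_s$ into $(K_s^{-1}+A)^{-1}$, and
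\[
\Tr\big((K_s^{-1}+A)^{-1}A\big)=\Tr\phi(K_s^{1/2}AK_s^{1/2}).
\]
Mecke's formula (\cite{LP}, Theorem 4.1) says that $\E\sum_{x\in\Pi}f(x,\Pi)=\int\E f(x,\Pi+\delta_x)\mu(\dd x)$ for $f\ge0$ and a Poisson process $\Pi$ of intensity $\mu$. It gives
\begin{equation}
1-\eta\,\tau(\Phi_LH)=\mathcal E_L(\Phi_LH,H). \label{energy}
\end{equation}
Write $H^d=H^{L,d}$ and $\tau_d=\tau(H^d)$. By \eqref{order} there is $0\le j<d$ with
\[
\dist(H^{2j},H^{2j+2})\le\tau_{2j+2}-\tau_{2j}\le1/d .
\]
By \eqref{energy}, the symmetry of $\mathcal E_L$ and Lemma \ref{modulus},
\[
\eta(\tau_{2j+1}-\tau_{2j+2})=\mathcal E_L(H^{2j+1},H^{2j+2})-\mathcal E_L(H^{2j+1},H^{2j})\le\omega(1/d).
\]
Finally, $\tau_{2d+1}-\tau_{2d}\le\tau_{2j+1}-\tau_{2j+2}$ by \eqref{order}. \hfill$\square$

\medskip

The monotone limits of the odd and the even iterates thus differ by a positive semidefinite array with zero diagonal. So for almost all $s$ they agree a.s. Call the common limit $H^L$. It lies between $H^{L,2d}$ and $H^{L,2d+1}$, so $\Phi_L(H^L)$ lies between $H^{L,2d+2}$ and $H^{L,2d+1}$ for every $d$. Hence $H^L$ is a fixed point of $\Phi_L$. Put $h_L(\eta)=\tau(H^L)$. Lemmas \ref{volume} and \ref{gap} give
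\begin{equation}
\lim_{L\to\infty}h_L(\eta)=h_\infty(\eta). \label{hL}
\end{equation}

The fixed points that come from finite matrices are not known in advance to be positive. The next lemma deals with them.

\begin{lemma}\label{disc}
Let $1\le L\le\infty$. Let $H$ be a fixed point of $\Phi_L$ with $\re H_t\ge0$ and $\|H_t\|\le1$, stationary if $L=\infty$. Couple $H$ with $(A,B)=(H^{L,2d},H^{L,2d+1})$ by applying $\Phi_L^{2d}$ to $(H,0,I/\eta)$. Then, for almost all $s$, a.s.,
\[
|(H_s-A_s)_{k,\ell}|^2\le(B_s-A_s)_{k,k}(B_s-A_s)_{\ell,\ell}\quad\text{for all }k,\ell .
\]
In particular $\tau(H)=h_L(\eta)$.
\end{lemma}

\textbf{Proof.} For Hermitian arrays $A,B$, write $H\in\mathcal D(A,B)$ if
\[
\begin{pmatrix}B-A&A+B-2H\\ A+B-2H^*&B-A\end{pmatrix}\ge0 .
\]
By the Cauchy--Schwarz inequality, this relation implies the asserted bound. With $A[u]=\langle u,Au\rangle$, it is equivalent to
\begin{equation}
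4\re\langle u,Hv\rangle\le B[u+v]-A[u-v]\quad\text{for all finitely supported }u,v. \label{D}
\end{equation}
The relation is preserved by sums, expectations and entrywise limits, by adding $\eta I$ to all three arrays, and by maps $X\mapsto aXa^*$. For bounded arrays of the form $T(\cdot)$, it is equivalent to the scalar relation between the symbols almost everywhere. The scalar relation is also sufficient for integrable symbols. Hence the relation is preserved by $\Sigma^L_s$ and by $\Sigma_s$.

We claim that for finite matrices with $A>0$, $H\in\mathcal D(A,B)$ implies $H^{-1}\in\mathcal D(B^{-1},A^{-1})$. Taking $u=\pm v$ in \eqref{D} gives $A\le\re H\le B$, so the inverses exist. Given vectors $p,q$, let $v=H^{-1}q$ and $u=B^{-1}(q-p)-v$. Then
\begin{align*}
A^{-1}[p+q]&\ge2\re\langle p+q,v-u\rangle-A[u-v],\\
B^{-1}[p-q]&=2\re\langle q-p,u+v\rangle-B[u+v].
\end{align*}
Subtracting and using \eqref{D}, we obtain
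\begin{align*}
A^{-1}[p+q]-B^{-1}[p-q]&\ge4\re\langle p,v\rangle-4\re\langle u,Hv\rangle+B[u+v]-A[u-v]\\
&\ge4\re\langle p,H^{-1}q\rangle .
\end{align*}
This proves the claim. So $H\in\mathcal D(A,B)$ implies $\Phi_LH\in\mathcal D(\Phi_LB,\Phi_LA)$ for positive families $A,B$. For $L=\infty$, apply the claim to the sections and pass to the limit.

If $\re\Sigma\ge0$, then $2\eta(\eta+\Sigma)^{-1}-I=(\eta-\Sigma)(\eta+\Sigma)^{-1}$ is a contraction. So a fixed point satisfies $\|2\eta H_s-I\|\le1$, which means $H_s\in\mathcal D(0,I/\eta)$. Applying $\Phi_L$ $2d$ times proves the bound. The last assertion follows from Lemma \ref{gap}. \hfill$\square$

\medskip

4. \textbf{Matrices with independent blocks}

\medskip

Assume \eqref{A} and \eqref{Psi}. By uniqueness in the L\'evy--Khintchine formula, and since its test functions are even, \eqref{conv} holds for $Z_n=(X^n)_L$ with $W$ and $\nu_L$ as above. Fix $L$ and let $N=\lfloor n/L\rfloor$. Let $\mathbb{M}_n=(M_{IJ})_{I,J\le N}$ be the symmetric block matrix with zero diagonal blocks whose blocks $M_{IJ}$, $I>J$, are independent copies of $(X^n)_L$.

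\begin{proposition}\label{blocks}
$\E S_{\mathbb{M}_n}(\ii\eta)\to\ii h_L(\eta)$ as $n\to\infty$.
\end{proposition}

\textbf{Proof.} Let $R=(\eta+\ii\mathbb{M}_n)^{-1}$, so that $(\mathbb{M}_n-\ii\eta)^{-1}=\ii R$. The blocks $R_{JJ}$ lie in the compact set $\mathcal K=\{A:\re A\ge0,\ \|A\|\le1\}$. Put $\pi_n=N^{-1}\sum_J\delta_{(J/N,R_{JJ})}$.

A change of one block row and column of $\mathbb{M}_n$ changes $R$ by a matrix of rank at most $2L$ and norm at most $2$. The trace norms of the changes of the $R_{JJ}$ then add up to at most $4L$. By the Efron--Stein inequality, the integral of a Lipschitz function against $\pi_n$ has variance $O(1/N)$.

Pass to a subsequence along which $\E\pi_n\Rightarrow\pi$. Then $\pi_n\Rightarrow\pi$ in probability. Write $\pi(\dd t,\dd A)=\dd t\,\Prob(H_t\in\dd A)$. By Lemma \ref{disc}, it suffices to show that $H$ is a fixed point of $\Phi_L$.

Fix $0<s<1$ and let $I=\lceil sN\rceil$. Define $R'$ as $R$, with block row and column $I$ deleted. By the bound above, the empirical measure of the $(J/N,R'_{JJ})$ also tends to $\pi$ in probability. Schur's formula gives
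\[
R_{II}=\Big(\eta+\sum_{J,K\ne I}M_{IJ}R'_{JK}M_{IK}^T\Big)^{-1},
\]
where the $M_{IJ}$ are independent of each other and of $R'$.

The terms with $J\ne K$ add up to $o(1)$ in probability. To see this, clip the entries of block row $I$ at $\pm\lambda$, with $\lambda\ge1$. By \eqref{conv}, the upper limit of the probability that this changes the row tends to $0$ as $\lambda\to\infty$. For fixed $\lambda$, the clipped entries have mean and second moment $O(1/n)$, by the centering and \eqref{small}. So the clipped row has bounded expected squared norm, and its mean has norm $O(n^{-1/2})$. The off-diagonal part of $R'$ has norm at most $2$, so we may center the row. After centering, each entry of the sum has conditional second moment $O(n^{-2}\|R'\|_2^2)=O(1/n)$.

For the terms with $J=K$, let $f$ be a real-valued, real-linear functional on matrices. Put
\[
\psi_n(A)=n\E\big(1-\exp(\ii f(Z_nAZ_n^T))\big),\qquad A\in\mathcal K .
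\]
By \eqref{conv},
\[
\psi_n(A)\to\psi(A)=-\ii f(\E WAW^T)+\int\big(1-\exp(\ii f(cAc^T))\big)\nu_L(\dd c).
\]
The convergence is uniform on $\mathcal K$, and $\psi$ is continuous. Indeed, $\|A-A'\|\le\delta$ implies $|\psi_n(A)-\psi_n(A')|\le n\E[2\wedge C\delta\|Z_n\|_2^2]$, and the limit of this bound vanishes as $\delta\to0$. The same holds for the transposed blocks, with a limit $\tilde\psi$.

The conditional characteristic function of $\sum_JM_{IJ}R'_{JJ}M_{IJ}^T$, given $R'$, is the product of the factors $1-\psi_n(R'_{JJ})/n$ for $J<I$ and of their transposed analogues for $J>I$. It therefore converges in probability to
\[
\exp\Big(-\frac1L\int_0^s\E\psi(H_t)\dd t-\frac1L\int_s^1\E\tilde\psi(H_t)\dd t\Big)=\E\exp\big(\ii f(\Sigma^L_s[H])\big).
\]
Thus $R_{II}$ converges in law to $\Phi_L(H)_s$. Integrating over $s$ shows that $H_s$ and $\Phi_L(H)_s$ have the same law for almost all $s$. \hfill$\square$

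\subsection{Proof of Theorem \ref{main}}

We first extend the fixed point $H^\infty$ from the imaginary axis to $\mathbb{C}^+$ and prove uniqueness. We then compare $\mathbb{X}_n$ with a matrix having independent blocks.

\medskip

\textbf{Step 1. Construction of a solution.}

Put $G^0=0$ and $G^{d+1}_s=-(z+\Sigma_s[G^d])^{-1}$, coupled as before. By induction, $G^d$ is well defined, belongs to $\mathcal G$, and equals $\ii H^{\infty,d}$ at $z=\ii\eta$. Indeed, the inverses of the sections are analytic and bounded by $(\im z)^{-1}$. They converge at the points $\ii\eta$ by \eqref{var}, and hence on $\mathbb{C}^+$ by Vitali's theorem.

By Lemma \ref{gap}, for almost all $s$, a.s., $G^d_s(\ii\eta)$ converges entrywise for all rational $\eta\ge1$. By Vitali's theorem, $G^d_s$ converges on $\mathbb{C}^+$ to a limit $G_s$, and $G\in\mathcal G$. The same argument as for $G^d$ shows that $(z+\Sigma_s[G])^{-1}$ exists. The argument following Lemma \ref{gap} gives \eqref{eq} jointly at the points $\ii\eta$ with $\eta$ rational, and these values determine an analytic function.

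The function $S$ in \eqref{S} is analytic, with $\im S\ge0$ and $S(\ii\eta)=\ii h_\infty(\eta)$. By \eqref{order}, and \eqref{var} with $\Lambda=\{0\}$,
\[
1\ge\eta h_\infty(\eta)\ge\eta\,\tau(H^{\infty,2})\ge\int_0^1\E\frac{\eta}{\eta+\Sigma_s[I]_{0,0}}\,\dd s\rightarrow1\quad\text{as }\eta\to\infty .
\]
So $S$ is the Stieltjes transform of a probability distribution $F$. This distribution is symmetric because $S(\ii\eta)$ is purely imaginary.

\medskip

\textbf{Step 2. Uniqueness.}

Let $\tilde G\in\mathcal G$ solve \eqref{eq}. The coupling of Lemma \ref{disc} can be made for all $\eta$ at once. By that lemma, stationarity and Lemma \ref{gap},
\[
\int_0^1\E\big|\tilde G_s(\ii\eta)_{k,\ell}-G^{2d}_s(\ii\eta)_{k,\ell}\big|\dd s\le\omega(1/d)
\]
for all $k,\ell$ and $\eta\ge1$. Let $d\to\infty$. For almost all $s$, the entries of $\tilde G_s$ and of $G_s$ at the points $\ii\eta$, $\eta$ rational, have the same joint law. By analyticity, $\tilde G_s$ and $G_s$ have the same law. This proves (i).

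\medskip

\textbf{Step 3. Convergence of $F^{\mathbb{X}_n}$.}

Fix $m<L$. Form the symmetric matrix of order $n$ from $X^{n,m}$, and divide its first $NL$ indices into $N$ consecutive groups of size $L$. Set to zero the rows and columns indexed by the last $m$ elements of each group and by the $n-NL$ remaining indices. Call the result $\mathbb{Y}_n$. By \eqref{P3}, with an absolute constant $C$,
\[
|S_{\mathbb{X}_n}(\ii\eta)-S_{\mathbb{Y}_n}(\ii\eta)|\le C\big(\Delta_{n,m}^{1/2}+m/L+L/n\big).
\]
The blocks of $\mathbb{Y}_n$ on and below the diagonal are independent. Changing those in one block row changes $S_{\mathbb{Y}_n}(\ii\eta)$ by at most $4L/n$. The bounded differences inequality and the Borel--Cantelli lemma give $S_{\mathbb{Y}_n}(\ii\eta)-\E S_{\mathbb{Y}_n}(\ii\eta)\to0$ a.s.

By \eqref{small} and $\varepsilon_m<\infty$, we have $\E[1\wedge(X^{n,m}_{0,0})^2]=O(1/n)$. So by \eqref{P3}, deleting the diagonal blocks changes $\E S_{\mathbb{Y}_n}(\ii\eta)$ by $o(1)$. The other blocks below the diagonal are independent copies of $(X^{n,m})_L$ with $m$ rows and columns set to zero. Couple them with the blocks of $\mathbb{M}_n$ by taking independent copies of the pair $((X^n)_L,(X^{n,m})_L)$. Another use of \eqref{P3} gives
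\[
\limsup_n|\E S_{\mathbb{Y}_n}(\ii\eta)-\E S_{\mathbb{M}_n}(\ii\eta)|\le C\big(\varepsilon_m^{1/2}+m/L\big).
\]
Together with Proposition \ref{blocks}, these estimates show that, a.s.,
\[
|S_{\mathbb{X}_n}(\ii\eta)-S(\ii\eta)|\le C\Big(\Delta_{n,m}^{1/2}+\varepsilon_m^{1/2}+\frac mL\Big)+|h_L(\eta)-h_\infty(\eta)|+o(1).
\]
Let $n\to\infty$, then $L\to\infty$ using \eqref{hL}, and then $m\to\infty$. We obtain $S_{\mathbb{X}_n}(\ii\eta)\to S(\ii\eta)$, in probability under \eqref{B} and a.s.\ if \eqref{Bas} also holds. By Vitali's theorem, convergence for all rational $\eta\ge1$ implies $F^{\mathbb{X}_n}\Rightarrow F$. For convergence in probability, apply this along a.s.\ convergent subsequences. \hfill$\square$

\medskip

\textbf{Proof of Corollary \ref{gauss}.} Let $g^d$ be the iterates of \eqref{qve} starting from $g^0=0$. They are defined for every $x$ such that $b(x,\cdot)$ and $b(\cdot,x)$ are integrable. For integrable $\sigma\ge0$, trigonometric polynomials are dense in $L_2((\eta+\sigma)\dd x)$. So \eqref{var} gives $(\eta+T(\sigma))^{-1}=T(1/(\eta+\sigma))$, and by induction $G^d_s(\ii\eta)=T(g^d(s,\cdot,\ii\eta))$.

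By \eqref{order} and Lemma \ref{gap}, $g^d(s,x,\ii\eta)$ converges for almost all $(s,x)$ and all rational $\eta\ge1$. Vitali's theorem and dominated convergence give a solution $g$ of \eqref{qve} with the stated properties, and its integral is $S$. For any other solution $\tilde g$, the scalar case of the proof of Lemma \ref{disc} places $\tilde g(s,x,\ii\eta)$ in the disc whose diameter joins $g^{2d}(s,x,\ii\eta)$ and $g^{2d+1}(s,x,\ii\eta)$. Hence $\tilde g=g$ for almost all $(s,x)$. If $b$ is symmetric, no iterate depends on $s$. \hfill$\square$

\medskip

\textbf{Proof of Theorem \ref{second}.} Let $\tilde X^n$ be an independent copy of $X^n$. The stationary field $X^n_{k,\ell}+\tilde X^n_{\ell,k}$ satisfies \eqref{A} and \eqref{Psi} with the pair $(b',Q')$. Repeat Step 3 for $\mathbb{X}'_n$. After the separating rows and columns are set to zero, the blocks of $X^{n,m}$ in positions $(I,J)$ and $(J,I)$ are independent for $I\ne J$. The comparison matrix is therefore the matrix $\mathbb{M}_n$ of the new field. Proposition \ref{blocks} applies to it after recentering. Recentering changes $\mathbb{M}_n$ by a matrix of rank one plus a block diagonal matrix, and the latter has norm $o(1)$ because the entries of the new field tend to $0$ in probability. The other estimates change only by absolute constants. \hfill$\square$

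\medskip

\textbf{Proof of Theorem \ref{tail}.} By \eqref{P2}, $\#\{j:s_j(c)>1\}\le2\kappa(c)$, so $C_Q<\infty$. By homogeneity, $\int\#\{j:s_j(c)>x\}\dd Q=C_Qx^{-\alpha}$ for all $x>0$. In particular $C_Q>0$.

Put $u_L=1-\eta h_L(\eta)$. By \eqref{energy} and the homogeneity of $\nu_L$,
\[
\eta^\alpha u_L=\eta^\alpha\mathcal E_L(H^L,H^L)=\mathcal E_L(\eta H^L,\eta H^L).
\]
The family $\eta H^L$ is positive and $\dist(\eta H^L,I)=u_L$. Lemma \ref{modulus} and the symmetry of $\mathcal E_L$ give
\begin{equation}
|\eta^\alpha u_L-\mathcal E_L(I,I)|\le2\omega(u_L). \label{t1}
\end{equation}
Now $\mathcal E_L(I,I)=\int e_L(c)Q(\dd c)$, where $e_L(c)=L^{-2}\sum_{i,j}\Tr\phi(aa^T)$ with $a=(U^icU^{-j})_L$. As in Lemma \ref{volume},
\[
e_L(c)\le2\kappa(c),\qquad|e_L(c)-e_L(c')|\le\|c-c'\|_2(\|c\|_2+\|c'\|_2).
\]
For finitely supported $c$, counting translates shows that $e_L(c)\to\Tr\phi(cc^T)$. The second bound extends this to all $c\in\ell_2$, and the first allows us to integrate the limit. Also $u_L\to u(\eta):=\int\phi(x^2/\eta^2)\dd F(x)$ by \eqref{hL}, and $u(\eta)\to0$ as $\eta\to\infty$. So \eqref{t1} yields
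\[
\lim_{\eta\to\infty}\eta^\alpha u(\eta)=\int\Tr\phi(cc^T)\,\dd Q=C_Q\int_0^\infty\phi(x^2)\alpha x^{-\alpha-1}\dd x .
\]
With $V(y)=2(1-F(\sqrt y))$ and $w=\eta^2$, integration by parts turns this into
\[
\int_0^\infty\frac{V(y)\,\dd y}{(y+w)^2}\sim C_Q\int_0^\infty\frac{y^{-\alpha/2}\dd y}{(y+w)^2},\qquad w\to\infty .
\]
Karamata's Tauberian theorem for Stieltjes transforms (\cite{BGT}, Theorem 1.7.4) gives $\int_0^yV\sim C_Q\int_0^yt^{-\alpha/2}\dd t$. The monotone density theorem (\cite{BGT}, Theorem 1.7.2) then gives $V(y)\sim C_Qy^{-\alpha/2}$. \hfill$\square$

\section{Examples}

\subsection{Linear processes}

Let $(\xi_q)_{q\in\Z^2}$ be i.i.d.\ and in the domain of attraction of a stable law of index $0<\alpha\le2$. If $\alpha<2$, choose $B_n>0$ with $n\Prob(|\xi_0|>B_n)\to1$. If $\alpha=2$, choose $B_n>0$ so that the centered sum of $n$ of these variables, divided by $B_n$, is asymptotically standard normal. Let $a\ne0$ be a real array for which the series
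\[
X_p=\sum_{q\in\Z^2}a_q\xi_{p-q}
\]
converges a.s., and put $X^n=X/B_n$.

\begin{corollary}\label{linear}
If $\sum|a_q|^\beta<\infty$ for some $0<\beta<\alpha$, then $F^{\mathbb{X}_n}\Rightarrow F_{b,Q}$ a.s. If $\Prob(|\xi_0|>x)\sim x^{-\alpha}$, the convergence holds in probability with no further condition on $a$. In both cases the limit is as follows.

For $\alpha=2$, $Q=0$ and $b(x,y)=|\sum a_{k,\ell}\mathrm{e}^{2\pi\ii(kx+\ell y)}|^2$, so that \eqref{qve} applies.

For $\alpha<2$, $b=0$ and $Q$ is the image of the measure $\alpha\lambda^{-\alpha-1}\dd\lambda$ on $(0,\infty)$ under $\lambda\mapsto\lambda a$. Moreover,
\begin{equation}
1-F(x)\sim\tfrac12x^{-\alpha}\sum_js_j(a)^\alpha,\qquad x\to\infty . \label{schatten}
\end{equation}
\end{corollary}

\textbf{Proof.} The function $v(x)=\E[1\wedge(\xi_0/x)^2]$ is regularly varying of index $-\alpha$, and $nv(B_n)$ is bounded. Put $\bar v(u)=\sup_nn\E[1\wedge(u\xi_0/B_n)^2]$. We claim that
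\begin{equation}
\sum_q\bar v(a_q)<\infty . \label{sum}
\end{equation}
In the first case, fix $\beta<\beta'<\alpha$. Potter's bounds give $\bar v(u)\le C|u|^{\beta'}$ for $|u|\le1$. In the second case, $v(x)$ is of order $x^{-\alpha}$ for $x\ge1$, or of order $x^{-2}\log(\mathrm{e}x)$ if $\alpha=2$. Hence $\bar v(u)\le Cv(1/|u|)$ for $0<|u|\le1$, and \eqref{sum} follows from the three series theorem. In both cases $\sum|a_q|^\alpha<\infty$, so the stated pair is admissible.

With $w_q=\sum_p\theta_pa_{p-q}$, we have
\[
-n\log|\E\mathrm{e}^{\ii\langle\theta,X^n\rangle}|=\sum_q-n\log|\E\mathrm{e}^{\ii w_q\xi_0/B_n}| .
\]
The $q$th term tends to $w_q^2/2$ if $\alpha=2$, and to $\int_0^\infty(1-\cos\lambda w_q)\alpha\lambda^{-\alpha-1}\dd\lambda$ otherwise. For large $n$ it is at most $C\bar v(w_q)$ for all $q$, and these bounds are summable by \eqref{sum}. This proves \eqref{A} and \eqref{Psi}.

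Let $X^{n,m}$ retain the coefficients with $q\in[-m/2,m/2]^2$ and replace the sum of the other terms by the constant $\mu$ of \eqref{P4}. Then $\E\Delta_{n,m}\le\delta_m:=\sum_{q\notin[-m/2,m/2]^2}\bar v(a_q)$, which gives \eqref{B}.

To check \eqref{Bas} in the first case, let $n=2^j$. Split the omitted terms according to whether $|a_q|\ge n^{-1/8}$ or not, and center each part as in \eqref{P4}. Then $\Delta_{n,m}\le2\Delta'+2\Delta''$, where $\Delta'$ and $\Delta''$ are the corresponding sums for the two parts. We have $\E\Delta'\le\delta_m$ and $\E\Delta''=O(n^{-(\beta'-\beta)/8})$. The first part has $O(n^{1/4})$ coefficients. So each summand of $n\Delta'$ is independent of all but $O(n^{1/2})$ of the others. Each has second moment $O(1/n)$, and thus $\operatorname{Var}\Delta'=O(n^{-1/2})$. By the Borel--Cantelli lemma, $\limsup_j\Delta_{2^j,m}\le2\delta_m$ a.s.

For $2^{j-1}<n<2^j$, use instead the approximating field $(B_{2^j}/B_n)X^{2^j,m}$. Since $B_n$ is regularly varying, $\Delta_{n,m}\le C\Delta_{2^j,m}$. So \eqref{B} and \eqref{Bas} both hold. Theorems \ref{main} and \ref{tail} complete the proof. \hfill$\square$

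\medskip

For $\alpha>1$ and centered innovations, the corollary covers $a_q=(1+|q|)^{-\delta}$ with $2/\alpha<\delta\le2$. These coefficients are not summable, so the field has long memory.

For $\alpha<2$, the modulus of the transfer function does not determine the limit. Take the two arrays supported on the diagonal with consecutive entries $(1,0,-4)$ and $(2,3,-2)$. Their transfer functions have the same modulus, because $|1-4w^2|=|2+3w-2w^2|$ for $|w|=1$. Yet the sums in \eqref{schatten} are $1+4^\alpha$ and $2\cdot2^\alpha+3^\alpha$. The first is strictly smaller for every $0<\alpha<2$, since $4^{\alpha/2}<1+3^{\alpha/2}$.

\subsection{Nonlinear processes}

Let $X$ be a stationary field whose finite dimensional distributions are regularly varying of index $0<\alpha<2$. Let $n\Prob(|X_{0,0}|>B_n)\to1$ and $X^n=X/B_n$. The multivariate stable limit theorem gives \eqref{A}, with $\Psi$ homogeneous of degree $\alpha$. Under \eqref{B}, the pair constructed in Proposition \ref{LK} then has $b=0$ and a homogeneous $Q\ne0$. This gives the following statement, which applies to the matrices of \cite{BCHJ} when $\alpha<2$.

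\begin{corollary}
If $X$ is stationary, $m$-dependent and regularly varying of index $0<\alpha<2$, then $F^{\mathbb{X}_n}\Rightarrow F_{0,Q}$ a.s., and Theorem \ref{tail} applies to the limit.
\end{corollary}

Sparse matrices are covered as well. Let $A\subset\Z^2$ be finite and nonempty, and let $X^n_p=\max_{q\in A}\xi^n_{p-q}$, where the $\xi^n_q$ are i.i.d.\ Bernoulli variables of mean $\lambda/n$. Then \eqref{A}--\eqref{Bas} hold, with $b=0$ and $Q=\lambda\delta_{\mathbf 1_A}$. Adding an independent nonzero field of the type treated in \cite{PP} gives a model in which both $b$ and $Q$ are nonzero.

For square integrable functions of i.i.d.\ variables, \eqref{B} is automatic. With infinite variance it is a real restriction.

\begin{proposition}
For each $0<\alpha<2$ there is a stationary function $X$ of an i.i.d.\ field with the following properties. The fields $X^n=n^{-1/\alpha}X$ satisfy \eqref{A} with the same $\Psi$ as for i.i.d.\ Pareto entries of index $\alpha$, but the empirical spectral measure of $\mathbb{X}_n$ tends to $\delta_0$ in probability.
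\end{proposition}

\textbf{Proof.} Let $r(x)=\lceil\log x\rceil$. Let the $\xi_q$ be i.i.d., with density $\alpha x^{-\alpha-1}/r(x)$ on $(\mathrm{e},\infty)$ and the remaining mass at $0$. If $\xi_q>0$, say that $q$ covers the sites $q+(jr(\xi_q),0)$ for $0\le j<r(\xi_q)$. Let $X_p$ be the largest $\xi_q$ among the sites $q$ covering $p$, or $0$ if there is none.

For $x\ge\mathrm{e}$, the expected number of sites $q$ that cover $p$ and have $\xi_q>x$ is $x^{-\alpha}$. By independence, $\Prob(X_p>x)\sim x^{-\alpha}$. If $p\ne p'$ and $\log x>|p-p'|$, no such $q$ covers both sites, so $\Prob(X_p>x,X_{p'}>x)\le x^{-2\alpha}$. Thus $X$ is regularly varying with the same limit measures as an i.i.d.\ Pareto field, and it has the same $\Psi$.

Fix $\delta>0$. The expected number of sites $q$ with $\xi_q>\delta n^{1/\alpha}$ that cover a point of $[1,n]^2$ is at most
\[
\int_{\delta n^{1/\alpha}}^\infty n\big(n+r(x)^2\big)\frac{\alpha x^{-\alpha-1}}{r(x)}\dd x=O(n/\log n).
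\]
Each of them covers sites in a single column. So the entries of $\mathbb{X}_n$ exceeding $\delta$ form a matrix of rank $o(n)$ in probability. The other entries form a matrix $A_n$ with $\limsup_nn^{-1}\E\|A_n\|_2^2\le C\delta^{2-\alpha}$. Apply \eqref{P3} and let $\delta\to0$. \hfill$\square$

\medskip

By Theorem \ref{tail}, the law attached to this $\Psi$ is not $\delta_0$. So \eqref{B} cannot be omitted from Theorem \ref{main}(ii), even for functions of i.i.d.\ variables.

\end{document}
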